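\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
{\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}}

\newcommand\TT{\mathbb{T}}
\newcommand\DD{\mathbb{D}}
\newcommand\cL{\mathcal{L}}
\newcommand\cP{\mathcal{P}}
\newcommand\cY{\mathcal{Y}}
\newcommand\cW{\mathcal{W}}
\newcommand\sa{\mathbf{a}}
\newcommand\sbb{\mathbf{b}}
\newcommand\Sq{\mathfrak{S}}
\newcommand\dd{\mathrm{d}}
\newcommand\diag{\operatorname{diag}}

\title{Almost Everywhere and Unconditional Convergence\\ of Orthogonal Rational Expansions\\ with Poles on Both Sides of the Unit Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

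\begin{document}
\maketitle

\begin{abstract}
We study orthogonal rational functions (ORF) on the unit circle whose poles approach the circle in dyadic generations. Each generation is evenly spread on both sides of the circle and is listed by increasing argument. For such poles and every measure $\mu$ in the Szeg\H{o} class, the ORF expansion of every $f\in L^2_\mu$ converges to $f$ almost everywhere with respect to Lebesgue measure. If $\mu$ is given by a positive H\"older continuous weight, these ORF also form an unconditional basis of $L^p$ for $1<p<\infty$. Both conclusions can fail when some of the poles are reflected in the circle, although this changes neither the moduli of the ORF on the circle nor the associated quadrature formulas.
\end{abstract}

\noindent\emph{2020 Mathematics Subject Classification:} 42C05; 42C10; 30J10; 46B15

\section{Introduction}

Orthogonal rational functions (ORF) arise when the pole at infinity of the Szeg\H{o} polynomials is replaced by a prescribed sequence of poles. Their theory for poles outside the closed unit disk is presented in \cite{BGHN}, and Vel\'azquez \cite{Vel} obtained unitary matrix representations by letting the poles alternate between the two sides of the circle. Bultheel, Cruz-Barroso and Lasarow \cite{BCL} allowed each pole to lie on either side. They showed that reflecting poles in the circle multiplies the ORF and their reproducing kernels by factors of modulus one. Hence the choice of sides has no effect on rational Szeg\H{o} quadrature or on the spectra of the corresponding unitary truncations. This leaves open what the freedom to place the poles on both sides can achieve. We show that it has a decisive effect on the convergence of orthogonal expansions.

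For Lebesgue measure and poles at $0$ and $\infty$, almost everywhere convergence of $L^2$ expansions is Carleson's theorem \cite{Car}. For general measures in the Szeg\H{o} class, the Christoffel function estimates of M\'at\'e, Nevai and Totik \cite{MNT} lead to Ces\`aro summability of polynomial expansions, but not to convergence. The classical pointwise asymptotics of the Szeg\H{o} polynomials on the circle amount to the convergence of one particular expansion, and Denisov \cite{Den} has recently shown that they can fail in the Szeg\H{o} class. For ORF whose poles accumulate on the circle, Baratchart, Kupin, Lunot and Olivi \cite{BKLO} obtained asymptotics in norm and inside the disk, assuming regularity of the measure near the accumulation points.

More is known for Lebesgue measure, where the ORF are Malmquist--Takenaka functions. When complete, they form a Schauder basis of $H^p$, $1<p<\infty$ \cite{CP,QCT}; see \cite{KM} for variable exponents. Multiscale choices of the poles, close to the one used below, were introduced by Pap \cite{Pap} and by Coifman and Peyri\`ere \cite{CP} as analogues of wavelets. Mnatsakanyan \cite{Mna} proved maximal inequalities for Malmquist--Takenaka series under geometric conditions on the poles, and showed that some condition is needed.

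We consider poles that come in generations. Generation $j$ has about $2^j$ poles at distance about $2^{-j}$ from the circle. They are evenly spread on each of its two sides and are listed by increasing argument. We call such a sequence a dyadic sweep (Definition~\ref{defsweep}). Our main result, Theorem~\ref{thmae}, is a Carleson theorem for the whole Szeg\H{o} class: \emph{for a dyadic sweep, every measure $\mu$ with $\log\mu'\in L^1$ and every $f\in L^2_\mu$, the ORF expansion of $f$ converges to $f$ Lebesgue almost everywhere.} The poles depend neither on $\mu$ nor on $f$. The density need not be continuous or bounded above or below, and the singular part is arbitrary. We know of no other pole sequence for which this has been proved.

The second result, Theorem~\ref{thmunc}, concerns positive H\"older continuous weights. For these, the ORF of a dyadic sweep form an unconditional basis of $L^p$, $1<p<\infty$, with a square function of Haar type. The orthogonal Laurent polynomials of such a weight are uniformly bounded, so they are not an unconditional basis for any $p\ne2$.

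Finally, Theorem~\ref{thmsides} shows that the sides matter. If all poles of the standard dyadic sweep are moved outside by reflection, there is a Szeg\H{o} measure and an expansion with square summable coefficients that diverges almost everywhere. For Lebesgue measure, another choice of sides gives a basis of $L^p$ that is not unconditional for any $p\neq 2$.

The proof of the main theorem does not use Carleson's theorem. It follows the pattern of Cotlar's inequality for truncated singular integrals, with kernel estimates replaced by exact formulas for division by $z-\lambda$. These formulas come from the reflection property in \cite{BCL}. They show that two groups of terms in an expansion interact through just two vectors. The intervening poles inside the circle damp one of them, and those outside damp the other.

Section~\ref{secnot} fixes the notation and Section~\ref{secker} collects the formulas for the kernels. Local estimates are derived in Section~\ref{secloc}. The three theorems are proved in Sections~\ref{secae}, \ref{secunc} and~\ref{secsides}.

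\section{Basic definitions and notation}\label{secnot}

Let $\DD$ be the open unit disk, $\TT$ the unit circle and $m$ normalized Lebesgue measure on $\TT$. We write $z_*=1/\overline z$ and $f_*(z)=\overline{f(z_*)}$, and $\cP_n$ for the polynomials of degree at most $n$. Throughout, $\mu=wm+\mu_s$ is a probability measure on $\TT$ with infinite support and singular part $\mu_s$. The norm $\|\cdot\|$ and orthogonality refer to $L^2_\mu$, while $\|\cdot\|_p$ is the norm of $L^p=L^p(m)$. The measure is in the \emph{Szeg\H{o} class} if $\log w\in L^1$. In that case $D$ is the outer function with $|D|^2=w$ and $D(0)>0$. For standard facts on Hardy spaces and maximal and singular operators we refer to \cite{Gar,Gra}.

For $\lambda\in\DD$ put
\[
e_\lambda(z)=\frac{\sqrt{1-|\lambda|^2}}{1-\overline\lambda z},\qquad
P(z,\lambda)=\frac{1-|\lambda|^2}{|z-\lambda|^2},\qquad
\zeta_\lambda(z)=\frac{|\lambda|}{\lambda}\,\frac{\lambda-z}{1-\overline\lambda z}\quad(\lambda\ne0).
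\]
The Poisson integral of a measure or function $\nu$ is $P[\nu]$. We measure the local size of $f$ by
\[
[f]_\lambda=P\big[|f|^2\mu\big](\lambda)^{1/2}=\sqrt{1-|\lambda|^2}\,\Big\|\frac f{z-\lambda}\Big\|.
\]
\emph{Whenever $x\in\TT$ and $0<r\le\frac12$ are given, $\lambda$ stands for $(1-r)x$.} Then $[f]_\lambda^2\le2\|f\|^2/r$, and changing $r$ by a bounded factor changes $[f]_\lambda$ by a bounded factor.

Take points $\alpha_n=(1-\varepsilon_n)e^{it_n}$, $n\ge1$, with $0<\varepsilon_n<1$ and $0\le t_n<2\pi$, and split the positive integers into two sets $\sa$ and $\sbb$. The $n$th pole is $1/\overline\alpha_n$ if $n\in\sa$ and $\alpha_n$ if $n\in\sbb$. With $\zeta_n=\zeta_{\alpha_n}$, set
\[
B_n^+=\prod_{k\le n,\ k\in\sa}\zeta_k,\qquad B_n^-=\prod_{k\le n,\ k\in\sbb}\zeta_k,\qquad B_n=B_n^+B_n^-.
\]
We shall use the identity
\begin{equation}\label{eqzeta}
1-\zeta_n(z)=\varepsilon_n\,\frac{1+e^{-it_n}z}{1-\overline\alpha_nz}.
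\end{equation}
Let $\cL_n$ be the $(n+1)$-dimensional space of rational functions whose poles are among the first $n$ poles, counted with multiplicity. The ORF are $\phi_0=1$ and unit vectors $\phi_n\in\cL_n\ominus\cL_{n-1}$. For $f\in L^2_\mu$ we write
\[
c_n=\int\overline{\phi_n}f\,\dd\mu,\qquad S_nf=\sum_{k=0}^nc_k\phi_k.
\]

\begin{Definition}\label{defsweep}
The poles form a \emph{dyadic sweep} if there are $A\ge1$ and a partition of the positive integers into consecutive generations $G_j=\{n: n_{j-1}<n\le n_j\}$, $j\ge1$, $n_0=0$, such that:
\begin{itemize}
\item[(S1)] on $G_j$ the sequence $t_n$ is nondecreasing and $A^{-1}2^{-j}\le\varepsilon_n\le A2^{-j}$;
\item[(S2)] each arc of length $2^{-j}$ contains $e^{it_n}$ for at most $A$ indices $n\in G_j$;
\item[(S3)] each arc of length $A2^{-j}\le2\pi$ contains $e^{it_n}$ for some $n\in G_j\cap\sa$ and for some $n\in G_j\cap\sbb$.
\end{itemize}
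\end{Definition}

\begin{Example}\label{exstd}
The \emph{standard sweep} has as generation $j$ the points
\[
(1-2^{-j})\,e^{2\pi ik/2^j},\qquad k=0,1,\dots,2^j-1,
\]
with indices alternately in $\sa$ and $\sbb$.
\end{Example}

The notation $X\lesssim Y$ means $X\le CY$. The constant may always depend on $A$; other dependencies will be indicated.

\begin{Lemma}\label{lemB}
For a dyadic sweep there are $\gamma>0$, $\kappa>0$ and $0<q<1$, depending only on $A$, such that the following holds for $x\in\TT$ and $0<r\le\frac12$.
\begin{itemize}
\item[\rm(a)] For $s\ge0$,
\[
\sum_{n\in G_j,\ |\alpha_n-x|\ge s}\frac{\varepsilon_n}{|\alpha_n-x|^2}\lesssim\frac1{\max(s,2^{-j})}.
\]
In particular $|B_n'|\lesssim2^j$ on $\TT$ for $n\le n_j$.
\item[\rm(b)] Let $\theta$ be a product of factors $\zeta_n$ over distinct $n\in G_j$ with $|\alpha_n-x|\ge2r$, or let $\theta=B_{n_j}$ and $r\le2^{-j}/(2A)$. Then $|\theta(z)|\ge\gamma$ for $|z|\le1$, $|z-x|\le r$.
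\item[\rm(c)] Let $r\ge A2^{-j}$. The product of $|\zeta_n(\lambda)|$ over those $n\in G_j\cap\sa$ for which $e^{it_n}$ is within arc distance $r$ of $x$ is at most $q$. The same holds for $\sbb$.
\item[\rm(d)] $|B^\pm_{n_j}(\lambda)|\lesssim(2^jr)^{-\kappa}$.
\end{itemize}
\end{Lemma}

\begin{proof}
For $n\in G_j$ we have $|\alpha_n-x|\ge2^{-j}/A$, and the sum of the $\varepsilon_n$ with $|\alpha_n-x|\le u$ is $O(u)$. Summing over dyadic values of $u$ gives (a); recall that $|B_n'(x)|=\sum_{k\le n}P(x,\alpha_k)$. In (b) each factor satisfies
\[
-\log|\zeta_n(z)|^2=\log\Big(1+\frac{(1-|z|^2)(1-|\alpha_n|^2)}{|z-\alpha_n|^2}\Big)\le\frac{16\,r\varepsilon_n}{|\alpha_n-x|^2},
\]
so (a) applies. In (c) there are at least $2^jr/A$ factors, each with $1-|\zeta_n(\lambda)|^2\gtrsim2^{-j}/r$. Applying (c) to successive generations gives (d).
\end{proof}

\section{Linear spaces and reproducing kernels}\label{secker}

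In Sections \ref{secker}--\ref{secae}, $\mu$ is in the Szeg\H{o} class. Let $U$ and $V$ be finite Blaschke products that do not vanish at $0$. Denote by $\cL(U,V)$ the space of rational functions whose poles are among the poles of $U$ and the zeros of $V$. Thus $\cL_n=\cL(B_n^+,B_n^-)$, and the space with all poles outside is $\cL_n^\alpha=\cL(B_n,1)$. The reflection property \cite[Lemma~3.1]{BCL} reads
\begin{equation}\label{eqrefl}
\cL(U,V)=V^{-1}\cL(UV,1).
\end{equation}
Moreover, $f\mapsto f_*$ maps $\cL(U,V)$ isometrically onto $\cL(V,U)$.

Let $k(z,\tau)$ be the reproducing kernel of $\cL(B,1)$, and put
\[
K(B,\lambda)=(1-|\lambda|^2)\,k(\lambda,\lambda),\qquad\lambda\in\DD.
\]
This quantity can only increase when factors are added to $B$.

\begin{Lemma}\label{lemK}
For $\lambda\in\DD$,
\begin{equation}\label{eqK}
\frac{(1-|B(\lambda)|)^2}{P[\mu](\lambda)}\le K(B,\lambda)\le\frac1{|D(\lambda)|^2}.
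\end{equation}
If $B_n\to0$ in $\DD$, then $K(B_n,\lambda)\to|D(\lambda)|^{-2}$ locally uniformly.
\end{Lemma}

\begin{proof}
The number $k(\lambda,\lambda)$ is the maximum of $|h(\lambda)|^2/\|h\|^2$ over $\cL(B,1)$. The upper bound holds because $hD\in H^2$. For the lower bound take
\begin{equation}\label{eqtest}
h(z)=\frac{1-\overline{B(\lambda)}B(z)}{1-\overline\lambda z}.
\end{equation}
If $B_n\to0$, the functions \eqref{eqtest} with $B=B_n$ converge uniformly to Cauchy kernels. So $\bigcup\cL_n^\alpha$ is dense in the disk algebra. By Szeg\H{o}'s theorem \cite[Sections~2.3--2.5]{Sim}, the supremum of $|h(\lambda)|^2/\|h\|^2$ over that algebra is $(1-|\lambda|^2)^{-1}|D(\lambda)|^{-2}$. The convergence is locally uniform by Dini's theorem.
\end{proof}

The functions \eqref{eqtest} and their conjugates also show that $\bigcup\cL_n$ is dense in $C(\TT)$ if both $B_n^+$ and $B_n^-$ tend to zero. The logarithm of the ratio $P[\mu]/|D|^2$ occurring in \eqref{eqK} is the entropy function used by Bessonov and Denisov \cite{BD} in the polynomial case.

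Write $\cL=\cL(U,V)$ as $\cP_n/\pi$, where $\pi$ has degree $n$. Then $\cL+z\cL=\cP_{n+1}/\pi$ and $\cL\cap z\cL=z\cP_{n-1}/\pi$, so that
\[
\cY(\cL)=(\cL+z\cL)\ominus(\cL\cap z\cL)
\]
has dimension two. For $\cL=\cL(B,1)$ put
\[
E=k(\cdot,0)/\|k(\cdot,0)\|,\qquad F=zBE_*.
\]
Clearly $E\in\cY(\cL)$. The isometry $h\mapsto zBh_*$ interchanges $\cL$ and $z\cL$, so $F\in\cY(\cL)$ as well. Since $F(0)=0\neq E(0)$, these functions form a basis of $\cY(\cL)$. The function $E$ has no zeros in $\overline\DD$, and
\begin{gather}
(1-z\overline\tau)\,k(z,\tau)=E(z)\overline{E(\tau)}-F(z)\overline{F(\tau)},\label{eqCD}\\
\int|h|^2|E|^{-2}\,\dd m=\|h\|^2,\qquad h\in\cL(B,1).\label{eqBS}
\end{gather}
These are the classical zero location theorem and the Christoffel--Darboux and Bernstein--Szeg\H{o} formulas for the orthogonal polynomials of $|\pi|^{-2}\mu$; see \cite{BGHN,Sim}.

We now describe division by $z-\lambda$. Let $\Pi_\cL$ be the orthogonal projection onto $\cL=\cL(U,V)$, and let $\lambda\in\DD\setminus\{0\}$ with $U(\lambda)V(\lambda)\ne0$. Put
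\[
\rho_\cL=(I-\Pi_\cL)\frac1{z-\lambda},
\]
and let $k_\cL$ be the reproducing kernel of $\cL$ at the exterior point $\lambda_*$. For $\cL\subset\cL'$ we have $(I-\Pi_{\cL'})\rho_\cL=\rho_{\cL'}$ and $\Pi_\cL k_{\cL'}=k_\cL$.

\begin{Lemma}\label{lemdiv}
If $f\in\cL+z\cL$, then $(I-\Pi_\cL)\frac f{z-\lambda}$ is a multiple of $\rho_\cL$. If $f\perp\cL\cap z\cL$, then $\Pi_\cL\frac f{z-\lambda}$ is a multiple of $k_\cL$. Furthermore,
\begin{equation}\label{eqnorms}
(1-|\lambda|^2)\|\rho_\cL\|^2=\frac{|V(\lambda)|^2}{K(UV\zeta_\lambda,\lambda)},\qquad
(1-|\lambda|^2)\|k_\cL\|^2=\frac{K(UV,\lambda)}{|U(\lambda)|^2}.
\end{equation}
\end{Lemma}

\begin{proof}
In the first case $(f-f(\lambda))/(z-\lambda)\in\cL$. In the second case, let $h\in\cL$ vanish at $\lambda_*$. Then $zh/(1-\overline\lambda z)\in\cL\cap z\cL$, which gives $f/(z-\lambda)\perp h$.

The space $\cL(U,V\zeta_\lambda)$ is spanned by $\cL$ and $1/(z-\lambda)$. On it, the residue at $\lambda$ is a functional of norm $1/\|\rho_\cL\|$. By \eqref{eqrefl} its elements are $h/(V\zeta_\lambda)$ with $h\in\cL(UV\zeta_\lambda,1)$, and the residue has modulus $(1-|\lambda|^2)|h(\lambda)/V(\lambda)|$. This proves the first formula. The second follows from $|h(\lambda_*)|=|h_*(\lambda)|$ and $\cL(V,U)=U^{-1}\cL(UV,1)$.
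\end{proof}

\section{Local estimates}\label{secloc}

In this section we consider two nested spaces
\[
\cL=\cL(U,V)\subset\cL'=\cL(U\theta^+,V\theta^-),\qquad B=UV,\qquad\theta=\theta^+\theta^-.
\]
The first lemma says that two groups of terms cannot cancel locally if enough poles of both kinds are inserted between them.

\begin{Lemma}\label{lemsep}
Let $0<q<1$ and $\eta=(1-q^2)/4$. Suppose that $\lambda\in\DD\setminus\{0\}$ is not a zero of $B\theta$, and that
\[
|\theta^+(\lambda)|\le q,\qquad|\theta^-(\lambda)|\le q,\qquad K(B\theta\zeta_\lambda,\lambda)\le(1+\eta)K(B,\lambda).
\]
Then for $f_1\in\cL$ and $f_2\perp\cL'$,
\[
[f_1]_\lambda+[f_2]_\lambda\le C(q)\,[f_1+f_2]_\lambda.
\]
\end{Lemma}

\begin{proof}
Put $h_i=f_i/(z-\lambda)$ and $h=h_1+h_2$. By Lemma~\ref{lemdiv}, $u=(I-\Pi_\cL)h_1$ is a multiple of $\rho_\cL$ and $v=\Pi_{\cL'}h_2$ is a multiple of $k_{\cL'}$. Add the inside poles first, that is, let
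\[
\cL''=\cL(U,V\theta^-),\qquad Q_1=\Pi_{\cL''}-\Pi_\cL,\qquad Q_2=\Pi_{\cL'}-\Pi_{\cL''}.
\]
By \eqref{eqnorms} and the monotonicity of $K$,
\[
\frac{\|\rho_{\cL''}\|^2}{\|\rho_\cL\|^2}\le q^2,\qquad
\frac{\|\rho_{\cL'}\|^2}{\|\rho_{\cL''}\|^2}\ge1-\eta,\qquad
\frac{\|k_{\cL''}\|^2}{\|k_{\cL'}\|^2}\le q^2,\qquad
\frac{\|k_\cL\|^2}{\|k_{\cL''}\|^2}\ge1-\eta.
\]
With $s=\sqrt{1-q^2}$ this gives
\[
\|Q_1u\|\ge s\|u\|,\qquad\|Q_2u\|\le\tfrac s2\|u\|,\qquad\|Q_2v\|\ge s\|v\|,\qquad\|Q_1v\|\le\tfrac s2\|v\|.
\]
Since $Q_ih=Q_iu+Q_iv$, we get $2\|h\|\ge\|Q_1h\|+\|Q_2h\|\ge\frac s2(\|u\|+\|v\|)$. Finally $h_1=\Pi_\cL h-\Pi_\cL v+u$, so $\|h_1\|\le(1+4/s)\|h\|$. The bound for $h_2=h-h_1$ follows.
\end{proof}

To pass from local norms to point values we use subharmonicity. For the rest of this section fix $x\in\TT$, $0<r\le\frac12$ and a number $M$ with
\begin{equation}\label{eqM}
P[\mu](\lambda)+P\big[|\log w|\big](\lambda)\le M.
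\end{equation}
Constants may now depend on $M$. Let $\Delta=\{\tau:|\tau-x|<r/2\}$. For $\tau\in\Delta\setminus\TT$, let $\sigma$ be whichever of $\tau$ and $\tau_*$ lies in $\DD$, and put $\Lambda=r/(1-|\sigma|)$. Then $\sigma\in\Delta$, $\Lambda>2$, and for $z\in\TT$
\begin{equation}\label{eqHar}
|z-\tau|\lesssim|z-\lambda|\lesssim\Lambda|z-\tau|,\qquad
\Lambda^{-1}\lesssim\frac{P(z,\sigma)}{P(z,\lambda)}\lesssim\Lambda.
\end{equation}

\begin{Lemma}\label{lemsub}
Let $X$ be holomorphic in $\Delta$ with values in a finite-dimensional normed space. If $|X(\tau)|\le\Lambda^3/|D(\sigma)|$ for $\tau\in\Delta\setminus\TT$, then $|X(x)|\lesssim1$.
\end{Lemma}

\begin{proof}
The function $\log|X|$ is subharmonic, and the area mean of $\log\Lambda$ over $\Delta$ is bounded. The area mean of $P(z,\sigma)$ is $O(P(z,\lambda))$. Indeed, this holds pointwise if $|z-x|>2r$, and otherwise integration along the circles $|\sigma|=\mathrm{const}$ bounds the mean by $O(1/r)$. Since $-2\log|D(\sigma)|\le P[|\log w|](\sigma)$, the mean of $-\log|D(\sigma)|$ is at most a constant times $M$.
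\end{proof}

\begin{Lemma}\label{lemNik}
For a dyadic sweep, let $n\le n_j$ and $2^{-j}/(2A)\le r\le R2^{-j}$. Then $|y(x)|\lesssim[y]_\lambda$ for all $y\in\cL_n$, with a constant that also depends on $R$.
\end{Lemma}

\begin{proof}
We may take $r=2^{-j}/(2A)$, so that $y$ is holomorphic in $\Delta$. The functions $yB_n^-D$ and $y_*B_n^+D$ belong to $H^2$, so their moduli at $\sigma$ are at most $[y]_\sigma$. Lemma~\ref{lemB}(b) and \eqref{eqHar} give $|y(\tau)|\lesssim\Lambda^{1/2}[y]_\lambda/|D(\sigma)|$. Apply Lemma~\ref{lemsub}.
\end{proof}

The next lemma replaces a group of terms whose poles stay away from $x$ by an element of a two-dimensional space. That space may be taken at either end of the group. The algebra behind it is invariance under difference quotients, familiar from de Branges spaces \cite{dB}.

\begin{Lemma}\label{lemloc}
Suppose that $|B(\lambda)|\le q<1$, and that $|\theta(z)|\ge\gamma>0$ for $|z|\le1$, $|z-x|\le r$. Let $\cY$ be either $\cY(\cL)$ or $\cY(\cL')$. For every $g\in\cW=\cL'\ominus\cL$ there is $y\in\cY$ with
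\[
y(x)=g(x),\qquad[y]_\lambda\le C(q,\gamma,M)\,[g]_\lambda.
\]
\end{Lemma}

\begin{proof}
The space $\mathcal Z=(\cL'+z\cL')\ominus(\cL\cap z\cL)$ has dimension $\dim\cW+2$ and contains $\cW$, $z\cW$ and $\cY$. For complex $\tau$ consider the map
\[
\cW\times\cY\to\mathcal Z,\qquad(h,y)\mapsto(z-\tau)h+y.
\]
It is injective for $\tau\in\TT$. To see this, suppose $(z-\tau)h+y=0$. If $y\in\cY(\cL)$, then $y$ vanishes at $\tau$, so $h\in\cL\cap\cW=\{0\}$. If $y\in\cY(\cL')$, then $(z-\tau)h\perp\cL'\cap z\cL'$. This says that $h$ is orthogonal to all elements of $\cL'$ vanishing at $\tau$. As also $h\perp1$, we again get $h=0$.

By Cramer's rule,
\begin{equation}\label{eqdec}
g=(z-\tau)h_\tau+y_\tau,
\end{equation}
where $h_\tau\in\cW$ and $y_\tau\in\cY$ are rational in $\tau$ without poles on $\TT$. Clearly $y_x(x)=g(x)$, and it remains to estimate $y_x$. We claim that for all but finitely many $\tau\in\Delta\setminus\TT$ and all $y\in\cY$,
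\begin{equation}\label{eqGam}
\Big\|\frac y{z-\tau}\Big\|\le\Gamma\,\Big\|(I-\Pi_\cW)\frac y{z-\tau}\Big\|,\qquad
\Gamma=\frac{P[\mu](\sigma)^{1/2}}{|\theta(\sigma)|\,(1-|B(\sigma)|)\,|D(\sigma)|}.
\end{equation}
Let $\tau\in\DD$ and use Lemma~\ref{lemdiv} at the point $\tau$. If $y\in\cY(\cL)$, then $y/(z-\tau)=\ell+c\rho_\cL$ with $\ell\in\cL$, and $I-\Pi_\cW$ maps this to $\ell+c\rho_{\cL'}$. If $y\in\cY(\cL')$, then $y/(z-\tau)=\ell+ck_{\cL'}$ with $\ell\perp\cL'$, and the image is $\ell+ck_\cL$. All these sums are orthogonal. By \eqref{eqnorms} and \eqref{eqK}, the ratios $\|\rho_\cL\|/\|\rho_{\cL'}\|$ and $\|k_{\cL'}\|/\|k_\cL\|$ lie between $1$ and $\Gamma$. This proves \eqref{eqGam} for $|\tau|<1$. The case $|\tau|>1$ follows by conjugation, because $y\mapsto zy_*$ maps $\cY(\cL(U,V))$ onto $\cY(\cL(V,U))$, and $(y/(z-\tau))_*$ is a constant multiple of $zy_*/(z-\tau_*)$.

From \eqref{eqdec} and \eqref{eqGam} we get $\|y_\tau/(z-\tau)\|\le\Gamma\|g/(z-\tau)\|$. By \eqref{eqHar}, $P[\mu](\sigma)\lesssim\Lambda$. Applied to the positive harmonic functions $1-\operatorname{Re}(\xi B)$, $\xi\in\TT$, it also gives $1-|B(\sigma)|\gtrsim(1-q)/\Lambda$. Using the first part of \eqref{eqHar} we conclude that
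\[
[y_\tau]_\lambda\lesssim\Lambda\Gamma\,[g]_\lambda\lesssim\Lambda^{5/2}\,[g]_\lambda/|D(\sigma)|.
\]
Thus $y_\tau$ has no poles in $\Delta$, and Lemma~\ref{lemsub} completes the proof.
\end{proof}

\section{Almost everywhere convergence}\label{secae}

Let the poles form a dyadic sweep, take $q$ from Lemma~\ref{lemB}, and put $\eta=(1-q^2)/4$. Call $x\in\TT\setminus\{1\}$ a \emph{regular point} if the radius to $x$ contains no $\alpha_n$, if \eqref{eqM} holds on this radius with some $M=M(x)$, and if $P[\mu](\lambda)/|D(\lambda)|^2\to1$ as $r\to0$. By Fatou's theorem, $m$-almost every point is regular. In this section constants may depend on $x$ and $\mu$, but not on $j$, $n$ or $r$. In particular $|D(\lambda)|^{\pm1}\lesssim1$ at a regular point.

\begin{Lemma}\label{lemR}
There is $R\ge2A$ such that, for every regular $x$ and all sufficiently large $j$,
\[
K(B,\lambda)\le(1+\eta)K(B_{n_{j-1}},\lambda),\qquad R2^{-j}\le r\le\tfrac12,
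\]
whatever the finite Blaschke product $B$.
\end{Lemma}

\begin{proof}
By \eqref{eqK} the ratio of the two values of $K$ is at most
\[
P[\mu](\lambda)\,|D(\lambda)|^{-2}\,\big(1-|B_{n_{j-1}}(\lambda)|\big)^{-2}.
\]
By Lemma~\ref{lemB}(d) we can choose $R$ so that the last factor is at most $1+\eta/2$. This settles the case where $r$ is below some $r_0(x)>0$. For $r\ge r_0(x)$, use the uniform convergence in Lemma~\ref{lemK}.
\end{proof}

We next control the two-dimensional spaces at the ends of the generations.

\begin{Lemma}\label{lemend}
For $m$-almost every $x$ and all sufficiently large $j$,
\[
|y(x)|\lesssim[y]_\lambda,\qquad y\in\cY(\cL_{n_j}),\qquad A2^{-j}\le r\le\tfrac12.
\]
\end{Lemma}

\begin{proof}
By \eqref{eqrefl} we may replace $\cL_{n_j}$ by $\cL^\alpha_{n_j}$. Let $E_j$, $F_j$ be the functions in \eqref{eqCD} for this space. Then $b_j=F_j/E_j$ is a finite Blaschke product. Put $\theta_j=B_{n_j}/B_{n_{j-1}}$ and $u=E_{j-1}/E_j$. On $\TT$,
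\[
|b_j-\theta_jb_{j-1}|=|1-\overline u/u|\le2|u-1|.
\]
Hence \eqref{eqBS} gives
\[
\|b_j-\theta_jb_{j-1}\|_2^2\le4\|E_j-E_{j-1}\|^2=8\Big(1-\frac{E_{j-1}(0)}{E_j(0)}\Big).
\]
This is summable, since $E_j(0)$ increases to $1/D(0)$. By the radial maximal theorem in $H^2$, $b_j-\theta_jb_{j-1}\to0$ uniformly on almost every radius. Take a regular $x$ for which this holds. By Lemma~\ref{lemB}(c), for large $j$ and $r\ge A2^{-j}$,
\[
|b_j(\lambda)|\le q'=\tfrac12(1+q).
\]
Since $|E_j(\lambda)|^2(1-|b_j(\lambda)|^2)=K(B_{n_j},\lambda)$, it follows from \eqref{eqK} that $|E_j(\lambda)|^{\pm1}\lesssim1$.

For $r=A2^{-j}$, formula \eqref{eqCD} and Lemma~\ref{lemNik} give
\[
(1-q')|E_j(x)E_j(\lambda)|\le r\,|k(x,\lambda)|\lesssim r\,[k(\cdot,\lambda)]_\lambda\lesssim K(B_{n_j},\lambda)^{1/2}\lesssim1.
\]
So $|F_j(x)|=|E_j(x)|\lesssim1$. Now let $y=aE_j+bF_j$ and let $r\ge A2^{-j}$ be arbitrary. The function $\overline bE_j+\overline aF_j$ has the same modulus as $y$ on $\TT$, so we may assume $|a|\ge|b|$. Then
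\[
[y]_\lambda\ge|D(\lambda)y(\lambda)|\ge(1-q')\,|a|\,|D(\lambda)E_j(\lambda)|\gtrsim|a|\gtrsim|y(x)|.\qedhere
\]
\end{proof}

\begin{Theorem}\label{thmae}
Let the poles form a dyadic sweep and let $\mu$ be any measure in the Szeg\H{o} class. Then for every $f\in L^2_\mu$,
\[
\lim_{n\to\infty}\sum_{k=0}^nc_k\phi_k(x)=f(x)\qquad\text{for $m$-almost every }x\in\TT.
\]
\end{Theorem}

\begin{proof}
For a set of indices $G$ write $g_G=\sum_{k\in G}c_k\phi_k$. Define
\[
\nu_j=|g_{G_j}|^2\mu+\sum_{k\in G_j}|c_k|^2\delta_{e^{it_k}},\qquad
N_j(x)=\sup_{0<r\le1/2}P[\nu_j](\lambda)^{1/2}.
\]
The total masses of the $\nu_j$ have sum at most $2\|f\|^2$. By the weak type inequality for the radial maximal function and the Borel--Cantelli lemma, $N_j(x)\to0$ almost everywhere. Fatou's theorem for the measures $|f|^2\mu$, $f\mu$ and $\mu$ shows that $[f-f(x)]_\lambda\to0$ as $r\to0$, again almost everywhere. Fix a regular point $x=e^{it}$, $0<t<2\pi$, at which these two statements and Lemma~\ref{lemend} hold, and let $j$ be large.

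\emph{The ends of the generations.} Take $r=R2^{-j}$. By Lemmas~\ref{lemB}(c) and~\ref{lemR}, we may apply Lemma~\ref{lemsep} to $\cL_{n_{j-1}}\subset\cL_{n_j}$ with $f_1=S_{n_{j-1}}f-f(x)$ and $f_2=f-S_{n_j}f$. Together with Lemma~\ref{lemNik} this gives
\begin{equation}\label{eqends}
|S_{n_{j-1}}f(x)-f(x)|\lesssim[f_1]_\lambda\lesssim[f-f(x)]_\lambda+N_j(x)\longrightarrow0.
\end{equation}

\emph{Indices $n\in G_j$ with $t_n\le t$.} Put
\[
d=\min(t,2\pi-t),\qquad r=\max\Big(R2^{-j},\ \frac d{100}\,|t-t_n|\Big).
\]
Then $r\le\frac12$ and $5r\le d$. Split $G_j$ into three consecutive parts
\[
G'=\{k\in G_j:k\le n,\ t_k<t-5r\},\qquad G^0,\qquad G''=\{k\in G_j:t_k>t+5r\},
\]
where $G^0$ consists of the remaining indices. All $k\in G^0$ satisfy $|t_k-t|\lesssim r$, so that $P(e^{it_k},\lambda)\gtrsim1/r$. Therefore
\begin{equation}\label{eqmid}
[g_G]_\lambda^2\le\frac2r\sum_{k\in G}|c_k|^2\lesssim N_j(x)^2\qquad\text{for every }G\subset G^0.
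\end{equation}
The set $G^0$ contains every $k\in G_j$ with $|t_k-t|\le r$. By Lemmas~\ref{lemB}(c) and~\ref{lemR}, Lemma~\ref{lemsep} applies to the spaces just before and just after $G^0$. We obtain
\begin{equation}\label{eqsides}
[g_{G'}]_\lambda+[g_{G''}]_\lambda\lesssim[g_{G_j}-g_{G^0}]_\lambda\lesssim N_j(x).
\end{equation}
For $k\in G'$ the point $e^{it_k}$ has arc distance at least $5r$ from $x$, so $|\alpha_k-x|\ge2r$. By Lemma~\ref{lemB}(b) and (c), Lemma~\ref{lemloc} applies to $g_{G'}$ with $\cL=\cL_{n_{j-1}}$. It yields $y\in\cY(\cL_{n_{j-1}})$ with $y(x)=g_{G'}(x)$ and $[y]_\lambda\lesssim N_j(x)$. Since $r\ge A2^{-(j-1)}$, Lemma~\ref{lemend} gives $|g_{G'}(x)|\lesssim N_j(x)$.

The remaining indices $k\le n$ of $G_j$ form a subset $G$ of $G^0$. If it is not empty, then $|t-t_n|\le5r$, which forces $r=R2^{-j}$. In that case Lemma~\ref{lemNik} and \eqref{eqmid} give $|g_G(x)|\lesssim N_j(x)$. Altogether
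\[
|S_nf(x)-S_{n_{j-1}}f(x)|\lesssim N_j(x).
\]

\emph{Indices $n\in G_j$ with $t_n>t$.} Define $r$ by the same formula, but now take
\[
G'=\{k\in G_j:t_k<t-5r\},\qquad G''=\{k\in G_j:k>n,\ t_k>t+5r\}.
\]
Estimates \eqref{eqmid} and \eqref{eqsides} hold as before. Apply Lemma~\ref{lemloc} to $g_{G''}$, this time with $\cY=\cY(\cL')=\cY(\cL_{n_j})$, and then Lemma~\ref{lemend}. The remaining indices $k>n$ are again covered by Lemma~\ref{lemNik}. This gives
\[
|S_{n_j}f(x)-S_nf(x)|\lesssim N_j(x).
\]
Since $N_j(x)\to0$, the theorem follows from \eqref{eqends}.
\end{proof}

\section{Unconditional bases}\label{secunc}

The poles again form a dyadic sweep. Dyadic arcs are the images in $\TT$ of the dyadic subintervals of $[0,2\pi)$. For $n\in G_j$ let $I_n$ be the dyadic arc of measure $2^{-j}$ containing $e^{it_n}$, and let $I_0=\TT$. For a sequence $c=(c_n)$ define
\[
\Sq c=\Big(\sum_n|c_n|^2\,\frac{\mathbf 1_{I_n}}{m(I_n)}\Big)^{1/2}.
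\]
Constants in this section may depend on $p$, the weight and the pole sequence. We start with $\mu=m$. The ORF are then, up to unimodular constants,
\begin{equation}\label{eqMT}
\psi_n=zB^+_{n-1}e_{\alpha_n}\quad(n\in\sa),\qquad\psi_n=\overline{zB^-_{n-1}e_{\alpha_n}}\quad(n\in\sbb).
\end{equation}
Fix a finitely supported $c$. Let $\theta_{<n}$ be the product of the $\zeta_k$ with $k<n$, $k\in\sa$, in the generation of $n$. Put
\[
u_j=\sum_{n\in G_j\cap\sa}c_n\theta_{<n}e_{\alpha_n},\qquad\Phi=\sum_j|u_j|^2.
\]
We write $\mathcal K_\theta=H^2\ominus\theta H^2$, and $\mathcal M$ for the uncentered Hardy--Littlewood maximal operator.

\begin{Lemma}\label{lemgen}
For $1<p<\infty$ we have $\|\Phi^{1/2}\|_p\lesssim\|\Sq c\|_p$.
\end{Lemma}

\begin{proof}
The case $p=2$ is orthonormality.

Let $p<2$. By (S2) we may split $c$ into boundedly many sequences, and so assume that each dyadic arc $J$ of measure $2^{-j}$ equals $I_n$ for at most one $n\in G_j\cap\sa$ with $c_n\ne0$. Call this index $n(J)$. If there is none, choose $n(J)\in G_j\cap\sa$ with $t_{n(J)}$ as close as possible to $J$ in $[0,2\pi)$; by (S3) the distance is $O(2^{-j})$. Generations with $G_j\cap\sa$ empty are omitted. The kernels
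\[
T_j(z,\xi)=\frac{\theta_{<n(J)}(z)}{1-\overline\alpha_{n(J)}z},\qquad\xi\in J,
\]
define an operator $T$ acting coordinatewise on $\ell^2$-valued functions. It maps a function of modulus $O(\Sq c)$ to $(u_j)$. It is bounded on $L^2(\ell^2)$, because each index is used boundedly many times.

Let $I$ be a dyadic arc and $\xi,\xi'\in I$. If $m(I)\le2^{-j}$, then $T_j(z,\xi)=T_j(z,\xi')$. Otherwise the zeros between the two relevant indices lie within $O(m(I))$ of $I$, and their $\varepsilon_k$ have sum $O(m(I))$. By \eqref{eqzeta},
\[
|T_j(z,\xi)-T_j(z,\xi')|\lesssim m(I)/|z-\xi|^2
\]
for $z$ outside a fixed multiple of $I$, uniformly in $j$. The dyadic Calder\'on--Zygmund decomposition shows that $T$ is of weak type $(1,1)$, and interpolation proves the claim.

Let $p>2$ and put $\Psi=(\Sq c)^2$. We use a distribution function argument of the kind found in \cite{ACDH,She}. For a finite Blaschke product $\theta$ and $v\in\mathcal K_\theta$, we have $ve_\lambda\in\mathcal K_{\theta\zeta_\lambda}$. The reproducing kernel of the latter space has diagonal value $|\theta'(\xi)|+P(\xi,\lambda)$ at $\xi\in\TT$. Hence
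\begin{equation}\label{eqmodel}
|v(\xi)|^2\le\Big(1+\frac{|\theta'(\xi)|}{P(\xi,\lambda)}\Big)P\big[|v|^2\big](\lambda).
\end{equation}
Let $I$ be a closed arc with center $x$ and length $r\le\frac12$. Call $n\in G_j$ local if $A2^{-j}\le r$ and $e^{it_n}$ is within arc distance $5r$ of $x$. Write $u_j=u_j^0+u_j^1$, where $u_j^0$ contains the local terms, and put $\Phi^i=\sum_j|u_j^i|^2$. By orthonormality,
\begin{equation}\label{eqPhi0}
\int\Phi^0\,\dd m\lesssim r\inf_I\mathcal M\Psi.
\end{equation}

We claim that $|u_j^1|^2\lesssim P[|u_j^1|^2](\lambda)$ on $I$. The nonlocal indices of $G_j\cap\sa$ form at most two runs. By Lemma~\ref{lemB}(a), their Blaschke products have derivatives $O(1/r)$ on $I$. For one run the claim follows from \eqref{eqmodel}. For two runs, $u_j^1=v_1+\theta_1\theta_0v_2$ with $v_i\in\mathcal K_{\theta_i}$, where $\theta_0$ is the product of the local factors. Here $|\theta_0(\lambda)|\le q$, and $\widetilde v_1=\theta_1\overline{v_1}\in H^2$. Thus
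\begin{align*}
P\big[|u_j^1|^2\big](\lambda)&=P\big[|v_1|^2+|v_2|^2\big](\lambda)+2\operatorname{Re}(\widetilde v_1\theta_0v_2)(\lambda)\\
&\ge(1-q)\,P\big[|v_1|^2+|v_2|^2\big](\lambda),
\end{align*}
and \eqref{eqmodel} applies to $v_1$ and $v_2$. Summing the claim over $j$ and using \eqref{eqPhi0}, we get
\begin{equation}\label{eqPhi1}
\sup_I\Phi^1\lesssim P[\Phi+\Phi^0](\lambda)\lesssim\inf_I\mathcal M\Phi+\inf_I\mathcal M\Psi.
\end{equation}

We deduce that there is a constant $N$ such that, for all $s>0$ and all small $\delta>0$,
\begin{equation}\label{eqgood}
m\{\mathcal M\Phi>Ns,\ \mathcal M\Psi\le\delta s\}\lesssim\delta\,m\{\mathcal M\Phi>s\}.
\end{equation}
If the set on the left is not empty, then $\int\Phi\,\dd m\le\int\Psi\,\dd m\le\delta s$. So the components of $\{\mathcal M\Phi>s\}$ have length at most $\frac12$. Let $I$ be the closure of a component meeting the set on the left. At its endpoints $\mathcal M\Phi\le s$, so $\Phi^1\lesssim s$ on $I$ by \eqref{eqPhi1}. Any open arc that meets the component and on which $\Phi$ has mean greater than $s$ is contained in $I$. For large $N$ it follows that $\mathcal M\Phi^0>s$ at the points of $I$ where $\mathcal M\Phi>Ns$. By \eqref{eqPhi0} these points have measure $O(\delta\,m(I))$, which proves \eqref{eqgood}.

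The function $\Phi$ is bounded. Integrating \eqref{eqgood} against $s^{p/2-1}\dd s$ with $\delta$ small enough gives $\|\Phi\|_{p/2}\lesssim\|\mathcal M\Psi\|_{p/2}\lesssim\|\Psi\|_{p/2}$.
\end{proof}

\begin{Lemma}\label{lemLeb}
For $1<p<\infty$ and finitely supported $c$ we have $\big\|\sum_{n\in\sa}c_n\psi_n\big\|_p\lesssim\|\Sq c\|_p$, and likewise for $\sbb$.
\end{Lemma}

\begin{proof}
By conjugation it suffices to treat $\sa$. The sum is $z\sum_jg_j$ with $g_j=B^+_{n_{j-1}}u_j$. If $P_+$ is the Riesz projection, then $g_j$ lies in the range of the orthogonal projection
\[
\Pi_j=B^+_{n_{j-1}}P_+\overline{B^+_{n_{j-1}}}-B^+_{n_j}P_+\overline{B^+_{n_j}}.
\]
Let $Q_i$ be the Fourier projection onto the frequencies in $[2^i-1,2^{i+1}-1)$, with $Q_i=0$ for $i<0$. We claim that
\begin{equation}\label{eqLP}
\|Q_i\Pi_j\|_{L^2\to L^2}\lesssim2^{-\kappa|i-j|}.
\end{equation}
Let $g=\Pi_jg$. For $i<j$, $\|Q_ig\|_2$ is bounded by a constant times the $L^2$ mean of $g$ on $|z|=1-2^{-i-1}$. Since $B^+_{n_{j-1}}$ divides $g$, Lemma~\ref{lemB}(d) gives \eqref{eqLP}. For $i\ge j$ we use $B^+_{n_j}g_*\in H^2$ and Lemma~\ref{lemB}(b). They show that $g$ is holomorphic up to the circle $|z|=(1-2^{-j}/(2A))^{-1}$, where its $L^2$ mean is $O(\|g\|_2)$. This also gives \eqref{eqLP}.

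The operators $(f_j)\mapsto(Q_{j+l}\Pi_jf_j)$ are bounded on $L^p(\ell^2)$ for $1<p<\infty$, uniformly in the integer $l$, because they are built from $P_+$ and unimodular multipliers. By \eqref{eqLP} and interpolation, their norms decay geometrically in $|l|$. The Littlewood--Paley theorem now gives
\[
\Big\|\sum_jg_j\Big\|_p\le\sum_l\Big\|\sum_jQ_{j+l}g_j\Big\|_p\lesssim\sum_l\big\|(Q_{j+l}\Pi_jg_j)_j\big\|_{L^p(\ell^2)}\lesssim\|\Phi^{1/2}\|_p,
\]
and Lemma~\ref{lemgen} applies.
\end{proof}

To pass to other weights we adapt Bernstein's integral equation method; see \cite[Chapter~XII]{Sze}.

\begin{Lemma}\label{lemHol}
Let $\mu=wm$ with $w$ positive and H\"older continuous. There is $\delta>0$ such that, with suitable unimodular normalizations, uniformly on $\TT$ for $n\in G_j$,
\[
\phi_n=\frac{\psi_n}{\overline D}\big(1+O(2^{-\delta j})\big)\quad(n\in\sa),\qquad
\phi_n=\frac{\psi_n}{D}\big(1+O(2^{-\delta j})\big)\quad(n\in\sbb).
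\]
\end{Lemma}

\begin{proof}
We may assume that $j$ is large. By Privalov's theorem $1/D$ is H\"older continuous of some order $s\in(0,1)$. Its Fej\'er mean $f$ of degree $d$ therefore has uniform error $O(d^{-s})$. Let $B=B_{n_{j-1}}$ and
\[
h=f-zB\,P_+(\overline{zB}f)\in\cL^\alpha_{n_{j-1}}.
\]
Cauchy's estimates on $|z|=1-1/d$ and Lemma~\ref{lemB}(d) give $\|f-h\|_\infty\lesssim d^2(d2^{-j})^\kappa$. Taking for $d$ a small power of $2^j$, we obtain $\|hD-1\|_\infty\lesssim2^{-2\delta j}$ for some $\delta>0$. In particular $h$ has no zeros in $\overline\DD$, and $w_0=|h|^{-2}$ satisfies $\|w-w_0\|_\infty\lesssim2^{-2\delta j}$.

Let $k$ and $k^0$ be the kernels of $\cL_n^\alpha$ for $wm$ and $w_0m$. By the mean value property, $h$ is a unit vector proportional to $k^0(\cdot,0)$. So \eqref{eqCD} holds for $k^0$ with $E=h$ and $F=zB_nh_*$. Since $F(\alpha_n)=0$,
\[
k^0(z,\alpha_n)=\frac{h(z)\overline{h(\alpha_n)}}{1-\overline\alpha_nz}.
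\]
Comparison with Lebesgue measure gives $k^0(z,z)\lesssim1+|B_n'(z)|\lesssim2^j$ on $\TT$. With \eqref{eqCD} this yields $|k^0(z,\xi)|\lesssim(|z-\xi|+2^{-j})^{-1}$ for $z,\xi\in\TT$, and hence
\[
\int\frac{|k^0(z,\xi)|}{|\xi-\alpha_n|}\,\dd m(\xi)\lesssim\frac j{|z-\alpha_n|}.
\]
The two reproducing properties give
\[
k(z,\alpha_n)=k^0(z,\alpha_n)+\int k^0(z,\xi)\,k(\xi,\alpha_n)\,(w_0-w)(\xi)\,\dd m(\xi).
\]
The integral operator has norm $O(j2^{-2\delta j})$ for the norm $\sup_\TT|(1-\overline\alpha_nz)g(z)|$. Therefore
\[
(1-\overline\alpha_nz)\,k(z,\alpha_n)=h(z)\overline{h(\alpha_n)}+O(2^{-\delta j})
\]
on $\TT$, and also in $\DD$ by the maximum principle. Consequently $v=k(\cdot,\alpha_n)/k(\alpha_n,\alpha_n)^{1/2}$ is a unimodular constant times $e_{\alpha_n}D^{-1}(1+O(2^{-\delta j}))$. By \cite[Theorem~3.9 and Corollary~4.3]{BCL}, up to unimodular constants $\phi_n=B_n^+v_*$ for $n\in\sa$ and $\phi_n=v/B_n^-$ for $n\in\sbb$. It remains to note that $\zeta_n\overline{e_{\alpha_n}}=-e^{-it_n}ze_{\alpha_n}$ on $\TT$.
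\end{proof}

\begin{Theorem}\label{thmunc}
Let the poles form a dyadic sweep, and let $\mu=wm$ with $w$ positive and H\"older continuous. For $1<p<\infty$ the ORF form an unconditional basis of $L^p$. The coefficients $c=(c_n)$ of $f\in L^p$ satisfy
\[
\|\Sq c\|_p\lesssim\|f\|_p\lesssim\|\Sq c\|_p.
\]
\end{Theorem}

\begin{proof}
Let $c$ first be any finitely supported sequence. The function $\sum_{n\in G_j}|c_n\psi_n|$ is bounded by a constant times the convolution of $\Sq c$ with $(|1-z|+2^{-j})^{-1}$. So its $L^p$ norm is $O(j\|\Sq c\|_p)$. Since $\sum_jj2^{-\delta j}<\infty$, Lemmas~\ref{lemLeb} and~\ref{lemHol} give
\begin{equation}\label{eqsyn}
\Big\|\sum c_n\phi_n\Big\|_p\lesssim\|\Sq c\|_p,\qquad1<p<\infty.
\end{equation}
Now let $c$ be the coefficient sequence of $f\in L^p$, and let $p'$ be the conjugate exponent. Given finitely many functions $g_n$ with $\|(g_n)\|_{L^{p'}(\ell^2)}\le1$, put $d_n=m(I_n)^{-1/2}\int_{I_n}g_n\,\dd m$. The Fefferman--Stein maximal inequality gives $\|\Sq d\|_{p'}\lesssim1$. By \eqref{eqsyn} for $p'$,
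\[
\Big|\sum c_n\overline{d_n}\Big|=\Big|\int f\,\overline{\sum d_n\phi_n}\,\dd\mu\Big|\lesssim\|f\|_p.
\]
Taking the supremum over $(g_n)$ yields $\|\Sq c\|_p\lesssim\|f\|_p$. The span of the ORF is dense in $C(\TT)$, and $\Sq c$ depends only on the $|c_n|$. Hence the ORF form an unconditional basis, and \eqref{eqsyn} extends to all $f\in L^p$.
\end{proof}

Taking $\mu=m$ and listing each point twice, once in $\sa$ and once in $\sbb$, we obtain the following.

\begin{Corollary}
Let $(\alpha_n)$ satisfy {\rm(S1)} and {\rm(S2)}, and suppose that each arc of length $A2^{-j}\le2\pi$ contains $e^{it_n}$ for some $n\in G_j$. Then the Malmquist--Takenaka functions $B_{n-1}e_{\alpha_n}$, $n\ge1$, form an unconditional basis of $H^p$ for $1<p<\infty$.
\end{Corollary}

\section{Dependence on the sides of the poles}\label{secsides}

Changing the partition $\sa\cup\sbb$ reflects poles in the circle. By \cite[Theorems~3.9 and~4.2, Section~7]{BCL}, it preserves the rational Szeg\H{o} quadrature formulas and the moduli on $\TT$ of the ORF and of their kernels. It does not preserve the conclusions of Theorems~\ref{thmae} and~\ref{thmunc}.

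\begin{Theorem}\label{thmsides}
Let $(\alpha_n)$ be the points of Example~{\rm\ref{exstd}}.
\begin{itemize}
\item[\rm(a)] Take all indices in $\sa$. There are a measure $\mu$ in the Szeg\H{o} class and a function $f\in L^2_\mu$ whose ORF expansion diverges $m$-almost everywhere.
\item[\rm(b)] Take $\mu=m$ and $\sa=\{n:t_n<\pi\}$. The ORF form a Schauder basis of $L^p$ for $1<p<\infty$, which is unconditional only for $p=2$.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) For real numbers $a_n$ to be chosen, define row vectors $Y_n=(E_n,F_n)$ by $Y_0=(1,z)$ and $Y_n=Y_{n-1}W_n$, where
\[
W_n=H(a_n)\diag(1,\zeta_n)H(-a_n),\qquad
H(a)=\begin{bmatrix}\cosh a&\sinh a\\\sinh a&\cosh a\end{bmatrix}.
\]
Let $\phi_0=1$, and let $\phi_n\in\cL_n^\alpha$ be $e_{\alpha_n}$ times the second entry of $Y_{n-1}H(a_n)$. By induction, $F_n=zB_n\overline{E_n}$ on $\TT$ and
\begin{equation}\label{eqCD2}
E_n(z)\overline{E_n(\tau)}-F_n(z)\overline{F_n(\tau)}=(1-z\overline\tau)\sum_{k=0}^n\phi_k(z)\overline{\phi_k(\tau)}.
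\end{equation}
So $E_n$ has no zeros in $\DD$. It has none on $\TT$ either, since there $|E_n|=|F_n|$ and $Y_n\ne0$. Hence $b=F_n/E_n$ is a Blaschke product of degree $n+1$. The sum in \eqref{eqCD2} is the reproducing kernel of the $(n+1)$-dimensional space $E_n\mathcal K_b$ for the measure $|E_n|^{-2}m$. Thus $\phi_0,\dots,\phi_n$ are orthonormal for this measure, and the $\phi_k$ are the ORF of any weak-star limit point $\mu$ of these measures.

Let $\omega_j=4\pi^2/(j\log2)$ if $j$ is a power of two, and $\omega_j=0$ otherwise. For $n\in G_j$ choose $a_n$ of sign $(-1)^n$ with $\cosh2a_n=1+\omega_j$. Where $\zeta_n$ is close to $1$, write $\zeta_n=e^{2s_n}$ with $s_n$ small. Then $W_n=e^{s_n}\exp(s_nX_n)$ with $X_n=H(2a_n)\diag(-1,1)$. Within $G_j$,
\[
X_n+X_{n+1}=2(1+\omega_j)\diag(-1,1).
\]
Multiplying the factors in pairs, we get for even $n\in G_j$
\begin{equation}\label{eqavg}
Y_n=Y_{n_{j-1}}\Big(\diag\big(e^{-\omega_js},e^{(2+\omega_j)s}\big)+O(\beta)\Big),\qquad s=\sum s_k,
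\end{equation}
provided that $\beta=\sum|s_k|^2+\sum|s_k-s_{k+1}|$ is bounded. All indices in these sums lie in $(n_{j-1},n]$. We use \eqref{eqavg} only on $\TT$, where the diagonal factors are unitary, and at $0$, where $\sum|s_k|\le\log2$. In both cases the errors of the individual pairs simply add, up to a bounded factor.

At $z=0$ we have $\beta\lesssim2^{-j}$. Since $\sum\omega_j<\infty$, the vectors $Y_{n_j}(0)$ are bounded, so $\sum|\phi_k(0)|^2<\infty$. As $\bigcup\cL_n^\alpha$ is dense in the disk algebra, Szeg\H{o}'s theorem shows that $\mu$ is in the Szeg\H{o} class. We also have $|E_n(0)|\ge1$, and $e^{2s}\le1/e$ for a full generation. Hence \eqref{eqavg} gives $F_n(0)\to0$ and $E_n(0)/E_{n_{j-1}}(0)\to1$, for even $n\in G_j$ and $j\to\infty$.

Put $f=\sum\overline{\phi_k(0)}\phi_k$. Then $fD$ is a function in $H^2$ that does not vanish at $0$, so $f\ne0$ $m$-almost everywhere. By \eqref{eqCD2}, for $x\in\TT$ and even $n\in G_j$,
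\begin{equation}\label{eqratio}
\frac{S_nf(x)}{S_{n_{j-1}}f(x)}=\frac{E_n(x)}{E_{n_{j-1}}(x)}\,(1+o(1)).
\end{equation}
Fix $x=e^{it}$ with $0<t<2\pi$, and let $n$ be the largest even index in $G_j$ with $t_n\le t-2^{-j/2}$. For $n_{j-1}<k\le n$, identity \eqref{eqzeta} gives
\[
s_k=-i\,2^{-j-1}\cot\frac{t-t_k}2+O\Big(\frac{4^{-j}}{(t-t_k)^2}\Big),
\]
with a constant depending on $t$. Therefore $\beta\lesssim2^{-j/2}$ and
\[
s=-\frac i{4\pi}\int_{2^{-j/2}}^t\cot\frac u2\,\dd u+O(1)=-\frac{ij\log2}{4\pi}+O(1).
\]
As $j$ runs through the powers of two, $e^{-\omega_js}\to-1$. By \eqref{eqavg}, the ratio \eqref{eqratio} tends to $-1$. So $S_nf(x)$ cannot converge to a nonzero limit. Since $S_nf\to f$ in $L^2_\mu$ and $f\neq0$ $m$-almost everywhere, (a) follows.

(b) The ORF are given by \eqref{eqMT}, and $B_n^\pm\to0$, so their span is dense in $C(\TT)$. The operators
\[
S_n=\overline{B_n^-}P_+B_n^--zB_n^+P_+\overline{zB_n^+}
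\]
are uniformly bounded on $L^p$, so the ORF form a Schauder basis. Suppose it is unconditional for some $p\ne2$. By duality we may take $p>2$, and Khintchine's inequality gives
\[
\|f\|_p\lesssim\Big\|\Big(\sum|c_n\psi_n|^2\Big)^{1/2}\Big\|_p.
\]
Take $f=ze_\lambda$ with $\lambda=-i(1-r)$. Its coefficients vanish outside $\sa$. The point $\lambda$ stays at distance at least $\frac12$ from the zeros of $B_n^+$. Hence there is an absolute constant $\delta>0$ such that, for $n\in G_j\cap\sa$,
\[
|c_n|^2=(1-|\lambda|^2)\,|B_{n-1}^+(\lambda)e_{\alpha_n}(\lambda)|^2\lesssim r\,2^{-j}e^{-\delta rj}.
\]
By Lemma~\ref{lemB}(a), $\sum|c_n\psi_n|^2\lesssim\sum_jre^{-\delta rj}\lesssim1$ on $\TT$. But $\|f\|_p\gtrsim r^{1/p-1/2}\to\infty$ as $r\to0$, a contradiction.
\end{proof}

\section{Conclusion}

The side on which a pole lies is irrelevant for quadrature, but it can decide whether orthogonal expansions converge. For a dyadic sweep, $L^2_\mu$ expansions converge Lebesgue almost everywhere for all measures in the Szeg\H{o} class, and the ORF of positive H\"older continuous weights are unconditional bases of $L^p$, $1<p<\infty$.

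Our methods leave three questions open. Theorem~\ref{thmae} gives no information about convergence almost everywhere with respect to the singular part of $\mu$. We do not know whether continuity and positivity of the weight suffice in Theorem~\ref{thmunc}. Finally, conditions (S1)--(S3) are only sufficient, and it remains to characterize the pole sequences for which either theorem holds.

\end{document}
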